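\documentclass[onecolumn,12pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{construction}{Construction}
\newtheorem*{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\nul}{nul}

\begin{document}
\title{Two Families of Optimal Locally Repairable Codes over Fields of Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $[n,k]$ linear code with locality $(r,\delta)$ is called optimal if it meets the generalized Singleton bound. When $L=r+\delta-1$ does not divide $n$, an optimal code may need overlapping or unequal repair groups, and the known general constructions use fields that are at least exponential in $r$. We reduce the field size in the range $n_1>n_2$ introduced by Wang and Zhang, where $n_1=\lceil n/L\rceil$ and $n_2=n_1L-n$.

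First, suppose that $L\le\sqrt{n/2}$ and that $n \bmod L$ avoids an explicit set of fewer than $r$ residues. We prove that if an optimal code exists over any field, then one exists in each fixed characteristic over a field of size $O((3n)^{2+12r/(\delta-1)})$. This is polynomial in $n$ whenever $\delta=\Omega(r)$. The codes are algebraic, with randomly chosen evaluation points.

Second, for $\delta=2$ and any prescribed partition into repair groups, we construct explicit codes with the largest possible distance over fields of polynomial size. They attain the Wang--Zhang bound except in an explicit range of dimensions, where the question remains open.
\end{abstract}

\section{Introduction}
A storage system that spreads $k$ data fragments over $n$ nodes should survive many simultaneous failures. It should also repair a small number of failures by reading few nodes. The first ability is measured by the minimum distance $d$. The second is captured by {\it locality} $(r,\delta)$: every coordinate lies in a repair group of at most $r+\delta-1$ coordinates, inside which any $\delta-1$ erasures can be corrected. A linear code with this property is a {\it locally repairable code} (LRC). It satisfies
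\begin{equation}\label{EqSingleton}
d\le n-k+1-\left(\left\lceil \frac kr\right\rceil-1\right)(\delta-1),
\end{equation}
as proved by Gopalan et al. \cite{GHSY} for $\delta=2$ and by Prakash et al. \cite{PKLK} in general. An LRC is {\it optimal} if equality holds. The existence of optimal LRCs is governed by the integers
\[
n_1=\left\lceil\frac{n}{r+\delta-1}\right\rceil,\quad n_2=n_1(r+\delta-1)-n,\quad k_1=\left\lceil\frac kr\right\rceil,\quad k_2=k_1r-k .
\]

For $n_2=0$, Tamo and Barg \cite{TB} found optimal LRCs inside Reed--Solomon codes, and hence over small fields. Shortening these codes \cite{ZY,KBTY} preserves equality in (\ref{EqSingleton}) as long as $n_2\le k_2$.

Optimal LRCs also exist for many parameters with $n_2>k_2$. Song et al. \cite{SDYL} proved this over fields of size at least $\binom n{k-1}$. For $\delta=2$ and $n_1>n_2$, Wang and Zhang \cite{WZ} determined the largest possible minimum distance exactly. Their repair groups form {\it stars}, that is, families of groups with one common coordinate, and their field has size $2^{n_1r}$. Further existence results and bounds were obtained in \cite{WFEH,PWFH,Kh,CFMST}.

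Much less is known about the field size for these parameters. An outer linearized Reed--Solomon code \cite{MP,MPK} is more economical than a Gabidulin code, but its extension degree is still at least $r$. P\"oll\"anen et al. \cite[Remark 4.1]{PWFH} raised the question of polynomial field size for LRCs with overlapping repair groups.

\subsection{Our Contribution}
The main result (Theorem \ref{ThmMain}) replaces the exponent $r$ by an exponent of order $1+r/\delta$, when $n_2/n_1$ is bounded away from $1$. Let $n_1>n_2$, put $\Lambda=\lceil n_1/(n_1-n_2)\rceil$, and assume that
\begin{equation}\label{EqResidue}
n_2\le k_2\qquad\text{or}\qquad n_2+k_1-k_2\le r+\delta+1 .
\end{equation}
We prove that if an optimal LRC exists over some field, then one exists over $\F_{q^\Lambda}$ for every prime power
\begin{equation}\label{EqQ}
q\ge\max\left\{22\,(3n)^{1+6r/(\delta-1)},\ \Lambda^\Lambda n\right\}.
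\end{equation}
Among the parameters that admit an optimal code, condition (\ref{EqResidue}) excludes fewer than $r$ residues of $n$ modulo $r+\delta-1$. If $r+\delta-1\le\sqrt{n/2}$, then $\Lambda\le2$. In that case the field size is polynomial in $n$ for $\delta=\Omega(r)$, and quadratic for $\delta=\Omega(r\log n)$.

The codes evaluate bivariate polynomials on parallel lines, with one line for each repair group. The codewords that vanish on $k_1-1$ whole groups meet (\ref{EqSingleton}) with no room to spare, and we control them by an algebraic identity (Lemma \ref{LemKey}). For the other codewords, each missing group gives a slack of $\delta-1$ zeros. Random evaluation points exploit this slack.

The second result concerns $\delta=2$, where the slack is small. For every partition of the coordinates into repair groups, of arbitrary sizes, we give an explicit code with the largest possible distance over a field of polynomial size (Theorem \ref{ThmPartition}). Consequently the bound of Wang and Zhang is attained over such fields for all $n_1>n_2$, except possibly when $k_2<n_2$ and $k_2<k_1\le2k_2+1$ (Corollary \ref{CorWZ}). We do not settle that remaining range.

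\subsection{Related Work}
The star arrangement of repair groups and the set cover bound in Theorem \ref{ThmWZ} come from \cite{WZ}. Existence conditions for general $\delta$ appear in \cite{SDYL,WFEH}. What is new here is the field size and the constructions that achieve it.

Several tools are borrowed. The counting argument for a polynomial that is constant on many sets is from \cite{TB}. Using an element outside the base field to keep a determinant nonzero is the idea behind twisted Reed--Solomon codes \cite{BPR}. Exposing random evaluation points one at a time follows the analysis of randomly punctured Reed--Solomon codes in \cite{GZ,AGL}. Lemma \ref{LemSplit} rests on the degree-two case of the distance bound for linearized Reed--Solomon codes \cite{MP}.

Han et al. \cite{HYH} recently studied codes with prescribed supports of the parity checks. They obtain the optimal distance over exponentially large fields, and show that subcodes of Reed--Solomon codes do not always attain it. Theorem \ref{ThmPartition} gives polynomial field size when the constrained supports partition the coordinates.

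\subsection{Organization}
Section \ref{SecGroups} describes the parameters of optimal LRCs and chooses the repair groups. Section \ref{SecCnst} constructs the codes, and Section \ref{SecDist} proves the main theorem. Section \ref{SecTwo} treats $\delta=2$, and Section \ref{SecConcl} lists the open cases. Two lemmas are proved in the appendices.

\section{Repair Groups of Optimal Codes}\label{SecGroups}
In Sections \ref{SecGroups}--\ref{SecDist} we assume $1<r<k$, $\delta\ge2$ and $n_1>n_2$. We write $[n]=\{1,\dots,n\}$ and
\[
a=\delta-1,\quad L=r+a,\quad u=k_1-1,\quad \mu=n_1-n_2,\quad \kappa=\max\{1,k_1-k_2\}.
\]
Thus $\Lambda=\lceil n_1/\mu\rceil$. We also write $n_1=\lambda_0\mu+\nu_0$ with $0\le\nu_0<\mu$.

\begin{definition}
A repair group of a linear code is a set $R$ of at most $L$ coordinates such that every codeword has weight $0$ or at least $\delta$ on $R$. The code is an LRC if its repair groups cover $[n]$.
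\end{definition}

An $[n,k]$ LRC is optimal if and only if every nonzero codeword has at most $k-1+ua$ zeros.

\subsection{A Necessary Condition}
We use the following set cover bound.

\begin{theorem}[\upshape\cite{WZ}]\label{ThmWZ}
Let $n\ge L$ and $1\le x\le n_1$. Every family of sets of size at most $L$ with union $[n]$ has $x$ members whose union has size at most
\[
x(L-1)+\max\left\{\left\lceil\frac{x}{\lambda_0+1}\right\rceil,\left\lceil\frac{x-\nu_0}{\lambda_0}\right\rceil\right\}.
\]
\end{theorem}

This is proved in \cite[Sections III and IV-A]{WZ} for irredundant covers by sets of size exactly $L$, which is called $r+1$ there. The form above follows by enlarging the sets and discarding redundant ones.

\begin{proposition}\label{PropNec}
If an optimal $[n,k]$ LRC exists over some field, then
\begin{equation}\label{EqNec}
n\ge k+k_1a\qquad\text{and}\qquad
\kappa\le\max\left\{\left\lceil\frac{k_1}{\lambda_0+1}\right\rceil,\left\lceil\frac{k_1-\nu_0}{\lambda_0}\right\rceil\right\}.
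\end{equation}
\end{proposition}
\begin{proof}
For $X\subseteq[n]$, let $\rk X$ be the rank of the corresponding columns of a generator matrix, and let $\nul X=|X|-\rk X$. If $\rk X<k$, then some nonzero codeword vanishes on $X$ and on $k-1-\rk X$ further coordinates. Optimality then gives $\nul X\le ua$.

Suppose that a repair group $R$ is not in the span of $X$. Some codeword vanishes on $X$ but not on $R$, so $|R\setminus X|>a$. Any $a$ coordinates of $R$ lie in the span of the others. Hence adding $R$ to $X$ raises the nullity by at least $a$ and the rank by at most $r$. Adding $u-j$ groups in this way shows that
\begin{equation}\label{EqNul}
\rk X\le jr\ \text{ and }\ 0\le j\le u\quad\Longrightarrow\quad\nul X\le ja .
\end{equation}

Take an irredundant cover of $[n]$ by repair groups. It has at least $k_1$ members. Let $R_1,\dots,R_{k_1}$ be any of them, and put $X_j=R_1\cup\dots\cup R_j$. We show by induction that $\nul X_j\ge ja$. Assume this for some $j\le u$. The group $R_{j+1}$ has a coordinate $p\notin X_j$. If $p$ were in the span of $X_j$, then $X_j\cup\{p\}$ would violate (\ref{EqNul}). So $R_{j+1}$ is not in that span, and $\nul X_{j+1}\ge(j+1)a$.

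In particular $\nul X_{k_1}>ua$, which forces $\rk X_{k_1}=k$. Therefore
\begin{equation}\label{EqUnion}
|R_1\cup\dots\cup R_{k_1}|\ge k+k_1a=k_1(L-1)+k_1-k_2 .
\end{equation}
This gives $n\ge k+k_1a>uL$, and hence $k_1\le n_1$. Now compare (\ref{EqUnion}) with Theorem \ref{ThmWZ} at $x=k_1$, and note that the maximum in (\ref{EqNec}) is at least $1$.
\end{proof}

\subsection{Choice of the Stars}
In the next lemma, $V_0$ indexes groups of size $L-1$, and each $V_j$ with $j\ge1$ indexes the groups of one star.

\begin{lemma}\label{LemStars}
Assume (\ref{EqNec}) and $n_2>k_2$. Then $k_1\le2k_2+1$ and $\kappa\le r$. Moreover, there exist an integer $\lambda$ with $2\le\lambda\le\Lambda$ and a partition $[n_1]=V_0\cup V_1\cup\dots\cup V_\mu$ such that
\begin{itemize}
\item[(1)] $|V_0|=\nu$, where $\nu=u-\lambda(\kappa-1)\ge0$;
\item[(2)] $1\le|V_j|\le\lambda$ for $1\le j\le\mu$;
\item[(3)] the number $c$ of indices $j\ge1$ with $|V_j|\ge2$ satisfies $c+u\le n_2+2\kappa-2$.
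\end{itemize}
\end{lemma}
\begin{proof}
By (\ref{EqNec}), either $(\lambda_0+1)(\kappa-1)\le u$ or $\lambda_0(\kappa-1)+\nu_0\le u$. Take $\lambda=\Lambda$ in the first case and $\lambda=\lambda_0$ in the second. In both cases $\nu\ge\max\{0,n_1-\lambda\mu\}$. Thus $e=n_2-\nu$ is at most $(\lambda-1)\mu$. On the other hand,
\[
e=(\lambda-1)(\kappa-1)+(n_2-k_1+\kappa),\qquad\text{where } n_2-k_1+\kappa\ge n_2-k_2\ge1 .
\]
It follows that $\lambda\ge2$, so $2(\kappa-1)\le k_1-1$. This gives $k_1\le2k_2+1\le2r-1$ and $\kappa\le r$.

Write $e$ as a sum of $c=\lceil e/(\lambda-1)\rceil\le\mu$ positive integers $e_j\le\lambda-1$. Let $|V_j|=e_j+1$ for $1\le j\le c$, and $|V_j|=1$ for $c<j\le\mu$. The sizes add up to $\nu+e+\mu=n_1$. Finally, $c\le(\kappa-1)+(n_2-k_1+\kappa)$, which is (3).
\end{proof}

\section{Code Construction When $n_2>k_2$}\label{SecCnst}
In this section we assume (\ref{EqQ}), (\ref{EqNec}) and $n_2>k_2$, and fix the data of Lemma \ref{LemStars}. We add an auxiliary group by setting $V_{\mu+1}=\{n_1+1\}$. A group $v$ is {\it isolated} if $V_j=\{v\}$ for some $j\ge1$.

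\subsection{The Message Polynomials}
{\it Step 1.} There are $\binom q\lambda$ monic polynomials of degree $\lambda$ with $\lambda$ distinct roots in $\F_q$. Modulo constants they fall into at most $q^{\lambda-1}$ classes. Some class therefore has at least $q/\lambda^\lambda\ge n\ge\mu+1$ members.

Consequently there exist a polynomial $\pi\in\F_q[t]$ of degree $\lambda$, distinct $b_1,\dots,b_{\mu+1}\in\F_q$, and distinct $t_1,\dots,t_{n_1+1}\in\F_q$ such that
\[
\pi(t_v)=b_j\qquad\text{for all } v\in V_j,\ j\ge1 .
\]
Let $B=\{\pi(t_v):v\in[n_1+1]\}$. For $S\subseteq[n_1+1]$, put $F_S(t)=\prod_{v\in S}(t-t_v)$.

{\it Step 2.} Let $\F_{q^\Lambda}=\F_q(\theta)$, and define
\[
\gamma(t)=F_{V_0}(t)\,\bigl(1+\theta t+\dots+\theta^{\lambda-1}t^{\lambda-1}\bigr).
\]
The elements $1,\theta,\dots,\theta^{\lambda-1}$ are linearly independent over $\F_q$. Hence $\gamma(t_v)=0$ if and only if $v\in V_0$.

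{\it Step 3.} Put $\rho=r+\kappa-1$. Take polynomials $g(x)=\sum_{i<\rho}g_ix^i$ and $h(x,t)$ over $\F_{q^\Lambda}$, with $\deg_xh\le r-2$ and $\deg_th\le u-1$. Their {\it message polynomial} is
\begin{equation}\label{EqF}
f(x,t)=(x-\pi(t))\,h(x,t)+\gamma(t)\left(\sum_{i=0}^{r-1}g_ix^i+x^{r-1}\sum_{i=1}^{\kappa-1}g_{r-1+i}\,\pi(t)^i\right).
\end{equation}
Write $f_v(x)=f(x,t_v)$. It has degree at most $r-1$.

We also need a second form of $f$. For $1\le i\le\kappa-1$, the difference $\pi(t)^i-x^i$ is $x-\pi(t)$ times a polynomial of degree at most $\lambda(\kappa-2)$ in $t$. Since $\deg\gamma+\lambda(\kappa-2)=u-1$, we obtain
\begin{equation}\label{EqF2}
f(x,t)=(x-\pi(t))\,H(x,t)+\gamma(t)\,g(x),\qquad\deg_tH\le u-1 .
\end{equation}
In particular,
\begin{equation}\label{EqCenter}
f_v(b_j)=\gamma(t_v)\,g(b_j)\qquad\text{for all } v\in V_j,\ j\ge1 .
\end{equation}
Substituting $x=\pi(t)$ in (\ref{EqF2}) shows that $f$ determines $g$, and then also $h$. So the message polynomials form a space of dimension
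\[
k'=u(r-1)+\rho=k+\kappa-(k_1-k_2),\qquad 0\le k'-k<r .
\]

\subsection{The Code}
\begin{construction}\label{CnstStar}
The code $\mathcal C$ over $\F_{q^\Lambda}$ is obtained as follows.
\begin{itemize}
\item Give $L$ {\it private positions} to each isolated group and $L-1$ to each other group. Assign pairwise distinct elements $x_p\in\F_q\setminus B$ to all private positions $p$.
\item The {\it extended word} of $f$ consists of the values $f_v(x_p)$, for every group $v$ and every private position $p$ of $v$, together with the $c$ {\it centers} $g(b_j)$, for $j\ge1$ with $|V_j|\ge2$.
\item Choose a $k$-dimensional space of message polynomials that vanish at $k'-k$ fixed positions of the auxiliary group. Their extended words, with the auxiliary group deleted, form $\mathcal C$.
\end{itemize}
\end{construction}

The length of $\mathcal C$ is $n_1(L-1)+\mu=n$. To check the locality, first let $v\notin V_0$. Take the private positions of $v$, together with the center of its star if $v$ is not isolated. By (\ref{EqCenter}), they hold $L$ values of $f_v$ up to nonzero factors, so they form a repair group. For $v\in V_0$, the private positions hold $L-1$ values of $h(x,t_v)$ up to nonzero factors. This polynomial has degree at most $r-2$, so they too form a repair group.

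\begin{example}
Let $k=3r-1$, so that $k_1=3$, $k_2=1$ and $\kappa=2$. Then $\lambda=2$ and $\nu=0$. For odd $q$ we may take $\pi(t)=t^2$, and
\[
f=(x-t^2)\bigl(h_0(x)+t\,h_1(x)\bigr)+(1+\theta t)\bigl(g_0+\dots+g_{r-1}x^{r-1}+g_rx^{r-1}t^2\bigr).
\]
The values of $f$ at $(\tau^2,\tau)$ and $(\tau^2,-\tau)$ are fixed nonzero multiples of $g(\tau^2)$. The groups on the lines $t=\tau$ and $t=-\tau$ can therefore share a coordinate.
\end{example}

\subsection{Codewords That Vanish on Many Groups}
The next lemma is the key property of the construction. It shows that once $f$ vanishes on any $u$ whole groups, all its other private zeros are roots of the single polynomial $g$.

\begin{lemma}\label{LemKey}
Let $x_0\in\F_q\setminus B$. If $f_v(x_0)=0$ for $u+1$ different groups $v$, then $g(x_0)=0$.
\end{lemma}
\begin{proof}
Let $T$ be the set of these groups. For a polynomial $P(t)$ over the algebraic closure of $\F_q$, define
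\[
\Delta(P)=\sum_{v\in T}\frac{F_{V_0}(t_v)\,P(t_v)}{(x_0-\pi(t_v))\,F_T'(t_v)} .
\]
Since $\deg_tH\le|T|-2$, Lagrange interpolation gives $\sum_{v\in T}H(x_0,t_v)/F_T'(t_v)=0$. Thus (\ref{EqF2}) yields
\[
0=\sum_{v\in T}\frac{f_v(x_0)}{(x_0-\pi(t_v))\,F_T'(t_v)}=g(x_0)\sum_{i=0}^{\lambda-1}\theta^i\Delta(t^i).
\]
Each $\Delta(t^i)$ lies in $\F_q$. So it is enough to find one polynomial $P$ of degree less than $\lambda$ with $\Delta(P)\ne0$.

Let $\xi$ be a root of $\pi(t)-x_0$. It differs from every $t_v$, because $x_0\notin B$. Take $P(t)=(x_0-\pi(t))/(\xi-t)$. As $\deg F_{V_0}=\nu<|T|$, the partial fraction expansion of $F_{V_0}/F_T$ gives
\[
\Delta(P)=\sum_{v\in T}\frac{F_{V_0}(t_v)}{(\xi-t_v)\,F_T'(t_v)}=\frac{F_{V_0}(\xi)}{F_T(\xi)}\ne0 .\qedhere
\]
\end{proof}

\section{The Minimum Distance}\label{SecDist}
\subsection{Choice of the Evaluation Points}
Consider at most $3n$ positions $p$, each belonging to a group $v(p)$, and a fixed element $t_v$ for each group. Given points $x_p$ and a polynomial $f(x,t)$, define
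\[
z(f)=\#\{p:\ f_{v(p)}\text{ is not the zero polynomial and } f_{v(p)}(x_p)=0\}.
\]

\begin{lemma}\label{LemRandom}
Let $q$ satisfy (\ref{EqQ}), and let $B\subseteq\F_q$ have at most $n$ elements. For each $i\ge1$, let $\mathcal W_i$ be a family of pairs $(W,D)$. Here $D\ge1$, and $W$ is a space of dimension at most $D$ of polynomials over $\F_{q^\Lambda}$ with $\deg_xf<r$. Suppose that
\begin{equation}\label{EqCount}
\sum_{(W,D)\in\mathcal W_i}(3n)^{D-1}\le(3n)^{5ir}\qquad\text{for all } i\ge1.
\end{equation}
Choose distinct points $x_p\in\F_q\setminus B$ uniformly at random. Then, with probability at least $2/3$,
\[
z(f)\le D-1+ia\qquad\text{for all } i\ge1,\ (W,D)\in\mathcal W_i,\ f\in W .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{AppRandom}.
\end{proof}

\begin{proposition}\label{PropZeros}
In the setting of Section \ref{SecCnst}, assume also (\ref{EqResidue}). Then the points $x_p$ can be chosen so that the extended word of every nonzero message polynomial has at most $k'-1+ua$ zeros.
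\end{proposition}
\begin{proof}
Note that $k'-1+ua=u(L-1)+\rho-1$. For $i\ge1$, let $\mathcal W_i$ consist of two kinds of pairs.
\begin{itemize}
\item[(a)] Let $|S|=u-i$, and let $J\subseteq[\mu+1]$ with $|J|<\rho$. The space $W$ consists of the message polynomials with $f_v=0$ for $v\in S$ and $g(b_j)=0$ for $j\in J$. We set $D=i(r-1)+\rho-|J|$.
\item[(b)] Let $|S|=u-1-i$. The space $W$ consists of the message polynomials with $f_v=0$ for $v\in S$ and $g=0$. We set $D=(i+1)(r-1)$.
\end{itemize}
If $g=0$, then $f$ vanishes on the groups in $S$ exactly when $F_S(t)$ divides $h$. Such polynomials form a space of dimension $(u-|S|)(r-1)$. In (a), the polynomial $g$ lies in a space of dimension $\rho-|J|$. Hence $\dim W\le D$ for both kinds.

By Lemma \ref{LemStars}, $u<2r$ and $\rho<2r$. So there are at most $n^{2r}$ sets $S$ of each size that occurs, and the sum in (\ref{EqCount}) is at most
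\[
n^{2r}\Bigl(\sum_{j\ge0}n^j(3n)^{(i+2)r-j}+(3n)^{(i+1)r}\Bigr)\le3n^{2r}(3n)^{(i+2)r}\le(3n)^{5ir}.
\]
Fix points as in Lemma \ref{LemRandom}. Let $f\ne0$ be a message polynomial, and let $S=\{v:f_v=0\}$.

{\bf Case 1.} $g\ne0$. If $|S|>u$, then Lemma \ref{LemKey} makes $g$ vanish on $\F_q\setminus B$, which has at least $\rho$ elements. So $i=u-|S|\ge0$. Let $J=\{j:g(b_j)=0\}$. We have
\[
z(f)\le i(L-1)+\rho-1-|J| .
\]
For $i\ge1$ this follows from (a). For $i=0$, Lemma \ref{LemKey} shows that every position counted by $z(f)$ gives a root of $g$. These roots are distinct and lie outside $B$, which proves the bound.

The remaining zeros are the private positions of the groups in $S$ and the vanishing centers. Each vanishing center corresponds to an element of $J$. By (\ref{EqCenter}), so does each isolated group in $S$, and all these elements are different. Hence there are at most $|S|(L-1)+|J|$ remaining zeros. The total is at most $u(L-1)+\rho-1$.

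{\bf Case 2.} $g=0$. Now $F_S(t)$ divides $h\ne0$, so $i=u-1-|S|\ge0$. We have
\[
z(f)\le i(L-1)+r-2 .
\]
For $i\ge1$ this follows from (b). For $i=0$, the quotient $h/F_S$ is a polynomial in $x$ alone of degree at most $r-2$, and the $x_p$ are distinct and lie outside $B$.

At most $u-1$ groups in $S$ are isolated. So there are at most $|S|(L-1)+(u-1)+c$ remaining zeros. Since $n_2>k_2$, condition (\ref{EqResidue}) and $n_2<L$ give $n_2+\kappa\le L+2$. Then Lemma \ref{LemStars}(3) gives $u-1+c\le L-1+\kappa$. The total is at most
\[
(u-1)(L-1)+(r-2)+(L-1+\kappa)=u(L-1)+\rho-1 .\qedhere
\]
\end{proof}

\subsection{The Main Theorem}
\begin{theorem}\label{ThmMain}
Let $1<r<k$, $\delta\ge2$ and $n_1>n_2$, and assume (\ref{EqResidue}). Then the following statements are equivalent.
\begin{itemize}
\item[(1)] An optimal $[n,k]$ LRC with locality $(r,\delta)$ exists over some field.
\item[(2)] The inequalities (\ref{EqNec}) hold.
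\item[(3)] An optimal $[n,k]$ LRC with locality $(r,\delta)$ exists over $\F_{q^\Lambda}$ for every prime power $q$ satisfying (\ref{EqQ}).
\end{itemize}
\end{theorem}
\begin{proof}
In view of Proposition \ref{PropNec}, it remains to show that (2) implies (3).

Suppose first that $n_2>k_2$. Use Construction \ref{CnstStar} with the points of Proposition \ref{PropZeros}. Every nonzero polynomial used in $\mathcal C$ has at least $k'-k$ zeros in the auxiliary group. So its codeword has at most $k-1+ua$ zeros. This number is less than $n$ by (\ref{EqNec}). Hence $\mathcal C$ has dimension $k$ and is optimal.

Suppose next that $n_2\le k_2$. Take $n_1+1$ groups with $L$ positions each, and distinct elements $t_v\in\F_q$. We evaluate the polynomials with $\deg_xf<r$ and $\deg_tf\le u$. They form a space of dimension $k+k_2$.

Apply Lemma \ref{LemRandom} with $B=\emptyset$. Let $\mathcal W_i$ contain only the space of polynomials with $\deg_xf<r$ and $\deg_tf\le i$, with $D=(i+1)r$. Let $f\ne0$ be one of the evaluated polynomials, and put $S=\{v:f_v=0\}$ and $i=u-|S|$. Then $f=F_S(t)\tilde f$ with $\deg_t\tilde f\le i$, so
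\[
z(f)\le z(\tilde f)\le iL+r-1 .
\]
For $i=0$ this holds because the points are distinct. Thus $f$ has at most $uL+r-1=k+k_2-1+ua$ zeros.

Choose a $k$-dimensional space of polynomials that vanish at $n_2$ fixed positions of the first group and $k_2-n_2$ fixed positions of the last group. Delete these positions and the rest of the last group. The result is an LRC of length $n$, in which every nonzero polynomial has at most $k-1+ua<n$ zeros.
\end{proof}

\begin{corollary}\label{CorPoly}
Fix a prime $p$ and $0<\epsilon<1$. Suppose that $1<r<k$, that (\ref{EqResidue}) holds, and that an optimal $[n,k]$ LRC with locality $(r,\delta)$ exists over some field.
\begin{itemize}
\item[(1)] If $r+\delta-1\le\sqrt{n/2}$, then one exists over a field of characteristic $p$ and size $O((3n)^{2+12r/(\delta-1)})$.
\item[(2)] If $r+\delta-1\le(1-\epsilon)\sqrt n$ and $\delta-1\ge\epsilon r$, then one exists over a field of characteristic $p$ and size polynomial in $n$.
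\end{itemize}
\end{corollary}
\begin{proof}
We have $n_2/n_1<L^2/n$. Hence $n_1>n_2$, with $\Lambda\le2$ in (1) and $\Lambda\le\lceil1/\epsilon\rceil$ in (2). Take the least power $q$ of $p$ satisfying (\ref{EqQ}).
\end{proof}

\begin{remark}
Condition (\ref{EqResidue}) fails only if $n_2>k_2$ and $1\le n\bmod L\le k_1-k_2-3$. If an optimal code exists in this situation, then $k_1-k_2\le r$ by Lemma \ref{LemStars}. So fewer than $r$ residues are excluded. The condition is used only in Case 2 of Proposition \ref{PropZeros}, where all centers vanish at once.
\end{remark}

\subsection{Comparison with Earlier Constructions}
\begin{example}
Let $\delta=r+1$, $n=8r^2-r$ and $k=2r^2-2r+1$. Then $n_1=4r$, $n_2=r$, $k_1=2r-1$ and $k_2=r-1$. Conditions (\ref{EqResidue}) and (\ref{EqNec}) hold, and $\Lambda=2$.

Here the repair groups must overlap. Indeed, in any partition of $[n]$ into sets of size at most $L$, the $k_1$ smallest sets have total size at most $k_1L-r$, contrary to (\ref{EqUnion}). So the shortened codes of \cite{ZY,KBTY} cannot be optimal.

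The field size $\binom n{k-1}$ of \cite{SDYL} is $2^{\Omega(n)}$, and any extension of degree at least $r$ has size $2^{\Omega(\sqrt n)}$. Theorem \ref{ThmMain} gives optimal codes over fields of characteristic $2$ and size $O(n^{14})$.
\end{example}

\section{An Explicit Construction When $\delta=2$}\label{SecTwo}
Fix a partition of $[n]$ into $m$ groups of sizes $2\le\ell_1\le\dots\le\ell_m$, and let $1\le k\le n-m$. A code {\it respects} the partition if every group is the support of a parity check.

In this section, $u$ denotes the largest integer with $\sum_{i\le u}(\ell_i-1)<k$. We put
\[
s=\ell_{u+1},\qquad b=\sum_{i\le u}(s-\ell_i),\qquad K=k+b+u-1 .
\]
In an $[n,k]$ code respecting the partition, the first $u$ groups have rank less than $k$ and nullity at least $u$. Therefore
\begin{equation}\label{EqPartBnd}
d\le n-k+1-u .
\end{equation}

\subsection{Splitting a Coordinate}
We start from a Tamo--Barg code with groups of size $s$. Smaller groups are obtained by shortening. To obtain larger groups, we write a coordinate as the sum of two new coordinates. Over a quadratic extension, this can be done without raising the bound on the number of zeros.

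\begin{lemma}\label{LemSplit}
Let $q\ge4$, $A\subseteq\F_q^*$ and $\zeta\in\F_q^*$, with $xx'\ne\zeta$ for all distinct $x,x'\in A$. For each $x\in A$ there are linear forms $\phi_x,\psi_x$ on the polynomials over $\F_{q^2}$ of degree at most $K$ such that $\phi_x(f)+\psi_x(f)=f(x)$ and
\[
\sum_{x\in A}m_x(f)\le K\qquad\text{for every } f\ne0 .
\]
Here $m_x(f)=2$ if all three of $\phi_x(f),\psi_x(f),f(x)$ vanish, $m_x(f)=1$ if exactly one of them vanishes, and $m_x(f)=0$ otherwise.
\end{lemma}
\begin{proof}
See Appendix \ref{AppSplit}, where the forms are given explicitly.
\end{proof}

\subsection{The Code}
\begin{construction}\label{CnstSplit}
Let $q\equiv1\pmod s$ be a prime power with $q>2(n+b)$. Let $\alpha$ generate $\F_q^*$, and let $U$ be the subgroup of order $s$.
\begin{itemize}
\item Give one coset of $U$ to each group $i\le u$, and $\lfloor\ell_i/s\rfloor$ cosets to each group $i>u$. Use the cosets $\alpha^jU$ with $0\le j<w$, where $w\le(n+b)/s$ is the number needed. Their union $A$ satisfies the hypothesis of Lemma \ref{LemSplit} with $\zeta=\alpha^{-1}$, because $(q-1)/s\ge2w$.
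\item For each $i\le u$, mark $s-\ell_i$ points in the coset of group $i$. Choose a $k$-dimensional space of polynomials $f=\sum_{j\le K}f_jx^j$ over $\F_{q^2}$ that vanish at the $b$ marked points and have $f_j=0$ whenever $s\mid j+1$.
\item Encode $f$ by its values at the unmarked points of $A$. For each $i>u$, choose $\ell_i\bmod s$ points $x$ of group $i$, and replace $f(x)$ there by the two symbols $\phi_x(f)$ and $\psi_x(f)$.
\end{itemize}
\end{construction}

\begin{theorem}\label{ThmPartition}
Construction \ref{CnstSplit} gives an $[n,k]$ code over $\F_{q^2}$ that respects the partition and attains (\ref{EqPartBnd}). The number $q$ can be chosen at most $n^{O(1)}$, with an absolute constant in the exponent.
\end{theorem}
\begin{proof}
The definition of $u$ gives $k+b\le(u+1)(s-1)$, so $K+1<(u+1)s$. Thus at most $u$ coefficients are required to vanish. The admissible polynomials therefore form a space of dimension at least $K+1-u-b=k$.

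On each coset of $U$ we have $\sum_xxf(x)=0$. Add these relations over the cosets of group $i$, drop the marked points, and substitute $f(x)=\phi_x(f)+\psi_x(f)$ at the split points. The result is a parity check whose support is exactly the $\ell_i$ coordinates of the group.

For $f\ne0$, the sum $\sum_xm_x(f)$ is at least $b$ plus the number of zeros of the codeword. By Lemma \ref{LemSplit}, the codeword has at most $K-b=k+u-1<n$ zeros. This proves the claims on dimension and distance.

Finally, $b\le n^2$. Linnik's theorem \cite{Linnik} states that the least prime congruent to $1$ modulo $M$ is at most $M^{O(1)}$. Apply it with $M=2s(n+b)$.
\end{proof}

\begin{corollary}\label{CorWZ}
Let $\delta=2$, $n_1>n_2$ and $1<r<k\le n-n_1$. Suppose that the conditions
\begin{equation}\label{EqWindow}
k_2<n_2\qquad\text{and}\qquad k_2<k_1\le2k_2+1
\end{equation}
do not both hold. Then the largest possible minimum distance of an $[n,k]$ LRC with locality $r$ is attained by an explicit code over $\F_{q^2}$, for every prime power $q>4n$ with $q\equiv1\pmod{r(r+1)}$. In particular, it is attained over a field of size polynomial in $n$.
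\end{corollary}
\begin{proof}
Apply Theorem \ref{ThmPartition} to $n_2$ groups of size $r$ and $n_1-n_2$ groups of size $r+1$. Then $s\in\{r,r+1\}$, $b\le r$, and $\sum_{i\le j}(\ell_i-1)=jr-\min\{j,n_2\}$.

If $\min\{k_1,n_2\}\le k_2$, then $u=k_1-1$ and the code is optimal. Otherwise $u=k_1$, and the distance is one less than the bound (\ref{EqSingleton}). In that case the hypothesis gives $k_1>2k_2+1$. No optimal code then exists, by Proposition \ref{PropNec} and Lemma \ref{LemStars}. The last assertion follows from Linnik's theorem as before.
\end{proof}

\section{Conclusions}\label{SecConcl}
For $r+\delta-1\le(1-\epsilon)\sqrt n$ and $\delta=\Omega(r)$, optimal LRCs exist over fields of polynomial size whenever they exist at all, provided that (\ref{EqResidue}) holds. For $\delta=2$, polynomial size suffices for every prescribed partition into repair groups, and for the Wang--Zhang bound outside the range (\ref{EqWindow}).

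These results fall short of polynomial field size for all parameters. When $\delta=2$ and (\ref{EqWindow}) holds, the exponent in Theorem \ref{ThmMain} grows with $r$, and we know no superlinear lower bound. Theorem \ref{ThmMain} does not cover the residues excluded by (\ref{EqResidue}) or the case $n_1\le n_2$. An explicit choice of the points in Construction \ref{CnstStar} is also open.

\appendices

\section{Proof of Lemma \ref{LemRandom}}\label{AppRandom}
Fix $(W,D)\in\mathcal W_i$ and put $m=ia+1$. Let $Z$ be a set of $D-1+m$ positions, listed in a fixed order. Let $W_j$ be the subspace of $W$ that vanishes at the first $j$ of them. Suppose that the $j$th position belongs to group $v$. We call step $j$ {\it idle} if $W_j=W_{j-1}$ although $W_{j-1}$ contains some $f$ with $f_v\ne0$.

The space $W_{j-1}$ depends only on the earlier points. Given these, step $j$ can be idle only if the new point is a root of a fixed nonzero polynomial of degree less than $r$. This has probability at most $r/(q-4n)\le2r/q$. Hence $m$ prescribed steps are all idle with probability at most $(2r/q)^m$.

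Now suppose that some $f\in W$ has $z(f)\ge D-1+m$. Choose $Z$ among the positions counted by $z(f)$. Every $W_j$ contains $f\ne0$, so at most $D-1$ steps lower the dimension. All other steps are idle, and there are at least $m$ of them. The probability that such an $f$ exists is therefore at most
\[
\binom{3n}{D-1}\binom{3n}{m}\left(\frac{2r}q\right)^m\le(3n)^{D-1}\varepsilon^m,\qquad\text{where }\varepsilon=\frac{6\mathrm{e}\,nr}{aq}.
\]
Since $r/a\le(3n)^{r/a}$, condition (\ref{EqQ}) gives $\varepsilon\le\frac14(3n)^{-5r/a}$. Thus $\varepsilon^m\le4^{-i}(3n)^{-5ir}$. By (\ref{EqCount}), the total probability of failure is at most $\sum_{i\ge1}4^{-i}=1/3$.

\section{Proof of Lemma \ref{LemSplit}}\label{AppSplit}
A bar denotes conjugation in $\F_{q^2}/\F_q$, applied to the coefficients in the case of a polynomial. At least $q-1\ge3$ elements of $\F_{q^2}\setminus\F_q$ have norm $\zeta$. So we can choose two of them, $\xi$ and $\eta$, with different traces. Define
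\[
\beta(x)=\frac{x-\xi}{x-\eta},\qquad
y(x)=\frac{(x-\xi)(x-\bar\xi)}{(x-\eta)(x-\bar\eta)},\qquad
E(x)=(x-\eta)^{\lceil K/2\rceil}(x-\bar\eta)^{\lfloor K/2\rfloor}.
\]
For $x\in A$ we have $y(x)=\beta(x)^{q+1}\in\F_q^*$. Moreover, $y$ is a nonconstant fractional linear function of $x+\zeta/x$. By the hypothesis on $A$, it is injective on $A$.

Consider the first $K+1$ functions in the sequence $1,\beta,y,y\beta,y^2,\dots$. Each has a pole at $\eta$ or $\bar\eta$ of higher order than all its predecessors, so they are linearly independent. Multiplied by $E$, they become polynomials of degree at most $K$. Hence every $f$ of degree at most $K$ has a unique expression
\[
f=E\cdot\bigl(P(y)+R(y)\beta\bigr),\qquad 2\deg P\le K,\quad2\deg R+1\le K .
\]
For $x\in A$ and $\omega\in\F_{q^2}$, put
\[
\Phi_x(\omega)=E(x)\bigl(P(y(x))\,\omega+R(y(x))\,\beta(x)\,\omega^q\bigr).
\]
This is $\F_{q^2}$-linear in $f$ and $\F_q$-linear in $\omega$, and $\Phi_x(1)=f(x)$. Define $\phi_x(f)=\Phi_x(\xi)$ and $\psi_x(f)=\Phi_x(1-\xi)$. Their sum is $f(x)$.

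For $f\ne0$, consider
\[
N(Y)=P(Y)\bar P(Y)-Y R(Y)\bar R(Y).
\]
It has degree at most $K$. It is nonzero, because its two terms have degrees of different parity when both are nonzero.

If $m_x(f)=1$, then $\Phi_x(\omega)=0$ for some $\omega\ne0$. Taking norms gives $N(y(x))=0$.

If $m_x(f)=2$, then $\Phi_x$ vanishes on all of $\F_{q^2}$. Its degree in $\omega$ is at most $q$, so $P$ and $R$ both vanish at $y(x)$. Since $y(x)\in\F_q$, so do $\bar P$ and $\bar R$. Hence $y(x)$ is at least a double root of $N$.

The values $y(x)$ are distinct, and therefore $\sum_{x\in A}m_x(f)\le\deg N\le K$.

\end{document}
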